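# Knot Placement and Asymptotic Normality of Additive Projection Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

An additive projection is well defined whether or not the regression function is additive. When it is not, least squares estimators of linear functionals of the projection generally have a bias of order $K/n$, which rules out $\sqrt n$-consistency once the number of terms $K$ grows faster than $\sqrt n$. This paper shows that for regression splines this bias is determined by where the knots are put. With nonrandom knots and more than one regressor, its leading term vanishes for all regression functions and functionals only if the knots are distributed like the regressors. With knots at sample quantiles, the entire bias is negligible. Ordinary least squares is then $\sqrt n$-consistent and asymptotically normal, with valid White standard errors, whenever $K\log n/n\to0$ and the approximation error is $o(n^{-1/2})$. The results assume i.i.d. data, bounded regressors with density bounded away from zero, and bounded conditional variance. The density and regression function must have Hölder exponent above $1/2$, and the functional must have a Riesz representer with more than two moments.

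Keywords: Additive models, partially linear models, misspecification, splines, quantile knots, many terms, asymptotic normality.

## 1. Introduction

The projection of $y$ on additive functions summarizes the relationship between $y$ and several regressors without requiring that they have no interactions. Newey (1991) developed asymptotic theory for series estimators of functionals of such projections, including partially linear coefficients and weighted average derivatives. His splines have evenly spaced knots. He describes this as a theoretical convenience, and suggests that it may help to first transform each regressor by a distribution function close to the true one. In practice much the same thing is often done by putting the knots at sample quantiles.

This paper asks whether that choice matters for the limiting distribution. It might seem that it cannot, since both kinds of knots give the same approximation rate and the same asymptotic variance. It does matter when the projection differs from the conditional expectation. Under the conditions of Section 3, with $J$ knot intervals per regressor, evenly spaced knots give a bias $-BJ/n$, where $B$ is generally nonzero. Quantile knots give no bias of this kind at the $1/\sqrt n$ scale, for any $J\to\infty$ with $J\log n/n\to0$.

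One consequence concerns smoothness. Suppose that the regressor density and regression function are Hölder continuous with some exponent $\alpha>1/2$. Then quantile knots with $J=\lfloor n/(\log n)^2\rfloor$ give $\sqrt n$-consistency and asymptotic normality for every functional considered here, without knowledge of $\alpha$. For $\alpha<1$, no sequence of evenly spaced knots with $J\to\infty$ and $J\log n/n\to0$ has this property.

The relation to previous work is as follows. For independent observations and splines, the condition $K^4/n\to0$ of Newey (1991) has been weakened to $K\log K/n\to0$ when the projection is the conditional expectation (Belloni et al., 2015; Chen and Christensen, 2015). Correctly specified partially linear models allow still more terms (Donald and Newey, 1994; Cattaneo, Jansson, and Newey, 2018). Under misspecification, the normality conditions of Belloni et al. (2015) require $K=o(\sqrt n)$. The obstacle is the $K/n$ bias studied by Mammen (1993) and Cattaneo, Jansson, and Ma (2019).

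The usual response has been to change the procedure. Bias corrections allow $K=o(n^{2/3})$, up to logarithms, for general regressors (Chang, Kuchibhotla, and Rinaldo, 2023; Lin et al., 2024). Nearly $n$ terms are allowed by higher order influence functions (Mukherjee, Newey, and Robins, 2017), by cross-fitting (Newey and Robins, 2018), and by inverting tests (Chang and Kuchibhotla, 2024). Here nearly $n$ terms are allowed for the unmodified least squares estimator and its usual confidence interval.

The closest result is that of Chang, Kuchibhotla, and Rinaldo (2023). They write the leading bias as a covariance with the leverage. They also show that no correction is needed, up to about $n^{2/3}$ terms, when the regressors are a linear transformation of independent variables, because the leverage is then nearly constant. The formula for $B$ below evaluates their covariance for splines. The main result, Theorem 5.1, does not follow from it. Spline leverage oscillates between knots, every power of $K/n$ matters when $K$ is near $n$, and deleting one observation can move all the quantile knots. Cattaneo et al. (2024) allow sample quantile knots for a single regressor in a correctly specified model. Unlike Newey (1991), the present paper does not treat dependent observations or components with several arguments.

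## 2. Series Estimators

Let $q=(w,x)$, where $x=(x_1,\dots,x_r)\in[0,1]^r$ and $w$ is a vector of fixed dimension that may be absent. Let
$$\mathcal H=\Big\{w'\beta+\sum_{k=1}^r g_k(x_k):E[g_k(x_k)^2]<\infty\Big\},$$
and let $h(q)$ be the least squares projection of $y$ on $\mathcal H$. Put
$$u=y-h(q),\qquad \gamma(q)=E[u|q].$$
The function $\gamma$ is the part of the regression that $\mathcal H$ omits. It satisfies $E[\gamma|x_k]=0$ and $E[w\gamma]=0$, but need not be zero.

The object of interest is a linear functional $A(h)$. One example is an element of $\beta$. Another is the weighted average derivative $\int\varphi\,h_k'$, defined as $-\int\varphi' h_k$, where $\varphi$ is continuously differentiable and vanishes at 0 and 1.

Fix a degree $m\ge0$. For each $k$, knots $0=\tau_{k0}<\dots<\tau_{kJ}=1$ divide $[0,1]$ into $J$ cells $(\tau_{k,c-1},\tau_{kc}]$. Let $S\subset\mathcal H$ consist of the functions whose components $g_k$ are splines of degree $m$ with these simple knots. Its dimension $K$ is about $rJ$. Two placements of the interior knots will be considered.

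*Fixed knots:* $\tau_{kc}$ is the $c/J$ quantile of a continuous, positive density $\xi_k$ on $[0,1]$. Evenly spaced knots have $\xi_k=1$.

*Quantile knots:* $\tau_{kc}$ is the $\lfloor cn/J\rfloor$th smallest of the observations $x_{1k},\dots,x_{nk}$.

Let $\hat h$ be the least squares fit of $y$ on $S$. Let $\hat\delta\in S$ satisfy $n^{-1}\sum_i\hat\delta(q_i)g(q_i)=A(g)$ for all $g\in S$. The plug-in estimator and $n$ times its White (1980) variance estimator are
$$A(\hat h)=n^{-1}\sum_i\hat\delta(q_i)y_i,\qquad \hat V=n^{-1}\sum_i\hat\delta(q_i)^2[y_i-\hat h(q_i)]^2 .$$

## 3. Regularity Conditions

**Assumption 3.1:** The observations $(y_i,q_i)$ are i.i.d. and $\mathrm{Var}(y|q)$ is bounded. If present, $w$ is bounded and has a nonsingular variance matrix. With respect to the product of the law of $w$ and Lebesgue measure on $[0,1]^r$, $q$ has a density $f$ that is bounded and bounded away from zero.

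The marginal density of $x_k$ is denoted by $f_k$. The regressors need not be independent, and $w$ may be discrete.

**Assumption 3.2:** $E[y|q]$ is bounded. For some $\alpha\in(1/2,1]$, both $f$ and $E[y|q]$ are Hölder continuous in $x$ with exponent $\alpha$, uniformly in $w$.

It is shown in Section 6 that each $h_k$ is then Hölder with exponent $\alpha$. To allow for more smoothness, let $s\in[\alpha,m+1]$ be any number such that each $h_k$ is in the Hölder class of order $s$. One can always take $s=\alpha$.

**Assumption 3.3:** There is $\delta\in\mathcal H$ with $A(g)=E[\delta(q)g(q)]$ for all $g\in\mathcal H$, and $E|\delta(q)|^\nu<\infty$ for some $\nu>2$.

This is slightly stronger than mean-square continuity. It holds automatically in both examples of Section 2. Let $V=E[\delta(q)^2u^2]$.

**Assumption 3.4:** $J=J(n)$ is nonrandom, $J\to\infty$, and $J\log n/n\to0$.

## 4. Fixed Knots

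Let $\Pi$ denote population projection on $S$, and define
$$B=\sum_{k=1}^rE\Big[\delta(q)\gamma(q)\frac{\xi_k(x_k)}{f_k(x_k)}\Big].$$

**Theorem 4.1:** *If Assumptions 3.1–3.4 are satisfied, then for fixed knots*
$$A(\hat h)-A(h)=\frac1n\sum_i\delta(q_i)u_i-B\frac Jn-E[\delta(h-\Pi h)]+o_p\Big(\frac1{\sqrt n}+\frac Jn\Big).$$

The third term is the usual approximation bias, and is $O(J^{-s})$. The second arises because least squares gives less weight to an observation that has few neighbors in its cells.

For an example, let $x_1$ be uniform and let $x_2$ be independent of it, with density $1/2+x_2$. Let
$$E[y|x]=(x_1-\tfrac12)(x_2-\tfrac7{12}),\qquad A(h)=\int_0^16t(1-t)h_1'(t)\,dt. \tag{4.1}$$
Then $h=0$ and $\delta=12(x_1-\frac12)$, and evenly spaced knots give $B=-1/12$. So the estimator has bias $J/(12n)$ even though every function in the problem is a polynomial.

Only one distribution of knots always avoids this term.

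**Theorem 4.2:** *Fix a distribution of $q$ satisfying Assumptions 3.1 and 3.2, with $r\ge2$ or $w$ present. Then $B=0$ for all $y$ and $A$ satisfying Assumptions 3.1–3.3 if and only if $\xi_k=f_k$ for every $k$.*

When smoothness is low, the problem cannot be avoided by the choice of $J$.

**Theorem 4.3:** *Let $x$ be as in the example, let $1/2<\alpha<1$, and let the knots be evenly spaced. For any $m$ and any sequence $J$ satisfying Assumption 3.4, there are $y$ and $A$ satisfying Assumptions 3.1–3.3, with $\delta$ bounded, such that $\sqrt n[A(\hat h)-A(h)]$ is not bounded in probability.*

## 5. Quantile Knots

Theorem 4.2 concerns only the leading term of the bias, and its knots depend on the unknown $f_k$. The main result removes both limitations.

**Theorem 5.1:** *If Assumptions 3.1–3.4 are satisfied, then for quantile knots*
$$A(\hat h)-A(h)=\frac1n\sum_i\delta(q_i)u_i+O_p(J^{-s})+o_p(n^{-1/2}).$$
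*In particular, if $\sqrt nJ^{-s}\to0$ then $\sqrt n[A(\hat h)-A(h)]\xrightarrow{d}N(0,V)$.*

There is no term in $J/n$, or in any power of it. The reason is that the leverage of an observation depends on its neighbors in each coordinate, on their neighbors in the other coordinates, and so on. With equal cell counts, this pattern has nearly the same distribution wherever the observation lies. The leverage is therefore nearly uncorrelated with smooth functions of $q$, although it is not constant.

The next result gives the consequences for inference. Let $\hat t=\sqrt n[A(\hat h)-A(h)]/\hat V^{1/2}$.

**Theorem 5.2:** *If Assumptions 3.1–3.4 are satisfied, then $\hat V\xrightarrow{p}V$ for either type of knots. Suppose also that $V>0$ and $\sqrt nJ^{-s}\to0$.*

*a) For quantile knots, $\hat t\xrightarrow{d}N(0,1)$.*

*b) For fixed knots, $\hat t\xrightarrow{d}N(-c_0B/\sqrt V,1)$ if $J/\sqrt n\to c_0<\infty$, and $|\hat t|\xrightarrow{p}\infty$ if $J/\sqrt n\to\infty$ and $B\ne0$.*

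Thus, in example (4.1) with $J=\lfloor n^{3/4}\rfloor$, the coverage of the usual interval goes to zero with evenly spaced knots and to its nominal level with quantile knots. The result specializes to the functionals of Section 2 as follows.

**Theorem 5.3:** *Suppose that Assumptions 3.1 and 3.2 are satisfied, and that $A(h)$ is an element of $\beta$ or a weighted average derivative, with $V>0$. Then Assumption 3.3 is satisfied. For quantile knots, any $m\ge 0$, and $J=\lfloor n/(\log n)^2\rfloor$,*
$$\sqrt n[A(\hat h)-A(h)]\xrightarrow{d}N(0,V),\qquad \hat t\xrightarrow{d}N(0,1).$$

In comparison, Theorem 7.3 of Newey (1991) requires $K^4/n\to0$ and $\sqrt nK^{-s}\to0$, and hence $s>2$. Any argument that combines the latter condition with $K=O(\sqrt n)$ requires $s>1$.

## 6. Proofs of Theorems

Throughout, Assumptions 3.1–3.4 are in force, $n$ is large, and $C$ is a generic constant. Let $P$ and $P_n$ denote integration of a possibly random function against the population and sample distributions. Let $\|g\|_\mu$ be the $L^\mu(P)$ norm, let $\|\cdot\|$ be the Euclidean, Hilbert space, or operator norm, and let $|Y|_2=(E\|Y\|^2)^{1/2}$. Put $v=y-E[y|q]$, $\gamma_i=\gamma(q_i)$, and
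$$\kappa=J/n,\qquad\epsilon=\sqrt J/n,\qquad\bar\epsilon=\sqrt{J\log J}/n.$$
Note that $\bar\epsilon=o(n^{-1/2})$ and $\kappa J^{-\alpha}\le\epsilon$.

*Components.* Let $P^\otimes$ be the product of the laws of $w,x_1,\dots,x_r$, and let $\rho=dP/dP^\otimes=f/\prod_k f_k$. This density is bounded, bounded away from zero, and Hölder in $x$. Write $g\in\mathcal H$ as $\sum_{k=0}^rg_k$, with $g_0=w'\beta$ and $Pg_k=0$ for $k\ge2$. Taking conditional expectations under $P^\otimes$ gives
$$\|g_k\|_\mu\le C\|g\|_\mu,\qquad 2\le\mu\le\infty. \tag{6.1}$$
Hence $\mathcal H$ is closed, as in Stone (1985). If $g$ is the projection on $\mathcal H$ of a bounded function $\phi(q)$, then
$$g_k(x_k)=E\Big[\phi-\sum_{j\ne k}g_j\,\Big|\,x_k\Big],\qquad k\ge1.$$
So $g$ is bounded, and it is Hölder if $\phi$ is. In particular $h$ and $\gamma$ are bounded and Hölder.

*Splines.* Let $b_k$ be the vector of B-splines for coordinate $k$. The following facts are in de Boor (2001). The B-splines are nonnegative and sum to one, and each is supported on at most $m+1$ cells. If all cell lengths are of exact order $1/J$, then $J\int(b_k'\pi)^2$ is of exact order $\|\pi\|^2$. In that case a function of Hölder order $s\le m+1$ is uniformly within $CJ^{-s}$ of a spline.

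*Exceptional events.* Lemma 7.1 gives an event $\mathcal E$ whose complement has probability smaller than any power of $1/n$. Quantities that involve inverse matrices are set to zero off $\mathcal E$. Deterministic bounds are asserted on $\mathcal E$, or on the event that $\mathcal E$ holds both before and after a swap (defined below). These quantities are at most polynomial in $n$, so the exceptional events contribute less than any power of $1/n$ to each expectation. Such contributions are not displayed.

*Matrices.* Let $p_{i0}=w_i/\sqrt n$ and $p_{ik}=\sqrt\kappa\,b_k(x_{ik})$, each padded with zeros so that they occupy separate blocks of one vector $p_i=\sum_{k=0}^rp_{ik}$. Let $e_k=\sqrt J\,Pb_k$, padded in the same way, and put
$$R=\sum_{k\ge2}e_ke_k',\qquad Q=R+\sum_ip_ip_i',\qquad G=Q^{-1}.$$
Each $g\in S$ has a unique coefficient vector $\pi$ with $g(q_i)=\sqrt n\,p_i'\pi$ and $R\pi=0$. Thus $R$ only normalizes the constants. By (6.1) and Lemma 7.1, the eigenvalues of $Q$ lie in $[1/C,C]$, and
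$$\|p_{ik}\|^2\le C\kappa,\qquad \sum_ip_{ik}p_{ik}'\le CI .$$
Also $\hat\delta(q_i)=\sqrt n\,p_i'Ga$, where $a$ is the vector of values of $A$ at the basis functions. This vector depends only on the knots, and $\|a\|\le C$.

For a set $\mathcal I$ of at most three observations, let $G^{\mathcal I}=(Q-\sum_{i\in\mathcal I}p_ip_i')^{-1}$. The knots are *not* recomputed. For $l\notin\mathcal I$ and any vectors $z,z^\circ$, the rank-one update formula gives
$$|z'(G^{\mathcal I\cup\{l\}}-G^{\mathcal I})z^\circ|\le2\,|z'G^{\mathcal I}p_l|\,|p_l'G^{\mathcal I}z^\circ|. \tag{6.2}$$
Define
$$\ell_{ik}=p_{ik}'G^ip_{ik},\qquad L_i=\sum_{k\ge1}\ell_{ik},\qquad H_i=p_i'Gp_i,$$
$$d_{ik}=\sqrt n\,p_{ik}'G^ia,\qquad d_i=\sum_{k\ge0}d_{ik}.$$
Then $\ell_{ik}\le C\kappa$, $H_i\le C\kappa$, and
$$1-H_i=(1+p_i'G^ip_i)^{-1},\qquad\hat\delta(q_i)=d_i(1-H_i),\qquad d_{ik}=\hat\delta_k(q_i)+(p_{ik}'Gp_i)d_i. \tag{6.3}$$

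*Swaps.* For $j\ge1$, a $j$-swap exchanges the $j$th coordinates of two observations, which are observations 1 and 2 unless stated otherwise. Let $Y^\sigma$ denote a statistic $Y$ computed after the swap. A swap leaves all knots unchanged and changes the density of the regressors by a bounded factor. Therefore $E[Y^\sigma]\le CE[Y]$ for any nonnegative function $Y$ of the regressors.

*A decomposition.* Let $T=P_n[\gamma(\hat\delta-\delta)]$. For any $g\in S$ and $\tilde h=h-g$,
$$A(\hat h)-A(h)=P_n[\delta u]+P_n[(\hat\delta-\delta)v]+T+\{P_n[\hat\delta\tilde h]-A(\tilde h)\}. \tag{6.4}$$
The second term is $o_p(n^{-1/2})$, by conditioning on the regressors and using Lemma 7.2.

To treat $T$, let $(B_n,\varrho_n)=(\kappa B,\;n^{-1/2}+\kappa)$ for fixed knots and $(0,\;n^{-1/2})$ for quantile knots. Let $\Psi$ be $(T+B_n)/\varrho_n$ truncated to $[-1,1]$. To show that $T+B_n=o_p(\varrho_n)$, it suffices to show that $E[\Psi(T+B_n)]=o(\varrho_n)$. By Lemma 7.4,
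$$|\Psi^\sigma-\Psi|_2\le Cn^{-1/2}. \tag{6.5}$$
By symmetry and (6.3),
$$E[\Psi T]=\sum_{k=0}^rE[\Psi\gamma_1\{d_{1k}-\delta_k(q_1)\}]-E[\Psi\gamma_1d_1H_1].$$

For $k\ge1$ the $k$th summand is $o(n^{-1/2})$, by Lemmas 7.2, 7.4, and 7.6. For $k=0$, (6.3) gives $|d_{10}-\hat\delta_0(q_1)|\le C\epsilon|d_1|$. The coefficients of $\hat\delta_0$ converge in mean square to those of $\delta_0$, and $|P_n[w\gamma]|_2\le Cn^{-1/2}$. So this summand is also $o(n^{-1/2})$, and in addition $E[\Psi\gamma_1d_{10}]=O(n^{-1/2})$. Thus
$$E[\Psi T]=-E[\Psi\gamma_1d_1H_1]+o(n^{-1/2}). \tag{6.6}$$

**Proof of Theorem 4.1:** Take $g=\Pi h$ in (6.4). Then $\tilde h$ is orthogonal to $S$ and $\|\tilde h\|_2\le CJ^{-\alpha}$. An orthonormal basis of $S$ has squared length at most $CJ$ at every point. Hence
$$P_n[\hat\delta\tilde h]=O_p(\sqrt\kappa J^{-\alpha})=o_p(n^{-1/2}).$$

Let $\Sigma$ be the expectation of $Q$, and let $\Sigma_0$ be the block diagonal part of $\Sigma-R$. Then $\|Q-\Sigma\|=o(1)$ by Lemma 7.1. The entries of $\Sigma-R$ that link two different spline blocks are $O(1/J)$, and those that link $w$ to a spline block are $O(J^{-1/2})$. So $\Sigma-\Sigma_0$ has bounded Frobenius norm, and $\Sigma^{-1}-\Sigma_0^{-1}$ has trace norm $O(\sqrt J)$. Therefore
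$$E|p_1'(\Sigma^{-1}-\Sigma_0^{-1})p_1|\le C\sqrt J/n=o(\kappa).$$
All these quadratic forms are bounded by $C\kappa$, so
$$\Big|H_1-\kappa\sum_{k\ge1}\chi_k(x_{1k})\Big|_2=o(\kappa),\qquad\chi_k=J^{-1}b_k'(P[b_kb_k'])^{-1}b_k\le C .$$

For an interval $I$, the number $J\int_I\chi_kf_k$ is the trace of the univariate spline projection compressed to $I$. It lies between the number of B-splines supported in $I$ and the number whose support meets $I$. Thus $\int_I\chi_kf_k\to\int_I\xi_k$. Since $\chi_k$ is bounded, it follows that $\sum_kE[\gamma\delta\chi_k]\to B$.

Lemma 7.2 and the law of large numbers now give
$$E\Big|n^{-1}\sum_i\gamma_id_iH_i-\kappa B\Big|=o(\kappa).$$
By (6.6), $T=-\kappa B+o_p(\varrho_n)$. ■

**Proof of Theorem 4.2:** If $\xi_k=f_k$ for all $k$, then $B=rE[\delta\gamma]=0$.

Otherwise some $\xi_k/f_k$ is not constant. Choose a Lipschitz function $g(x_k)$ with $Pg=0$ and $P[g\xi_k/f_k]\ne0$. Let $\delta$ be an element of $w$, or $x_j$ for some $j\ne k$. Let $y=(\delta-P\delta)g/\rho$. Integrating under $P^\otimes$ shows that $y$ is orthogonal to $\mathcal H$, so that $\gamma=y$, and that $B=\mathrm{Var}(\delta)P[g\xi_k/f_k]\ne0$. ■

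**Proof of Theorem 4.3:** If $J/\sqrt n$ is unbounded, use (4.1) and Theorem 4.1.

Otherwise take $y=h(x_1)$, so that $B=0$ and $\Pi h$ is the univariate spline projection. Let $g$ be a smooth nonzero function of period one that is orthogonal on $[0,1]$ to the polynomials of degree $m$. The functions $J^{-\alpha}g(Jx_1)$ have bounded Hölder norm and are orthogonal to $S$. So the norm of $\sqrt n(I-\Pi)$, as a map from the Hölder space to $L^1$, is at least $\sqrt nJ^{-\alpha}/C\to\infty$.

By the uniform boundedness principle, there is a Hölder $h$ with $\sqrt n\|h-\Pi h\|_1$ unbounded. By the same principle, there is a bounded $\delta(x_1)$ with $\sqrt nE[\delta(h-\Pi h)]$ unbounded. Now apply Theorem 4.1. ■

**Proof of Theorem 5.1:** Choose $g$ in (6.4) with $\|\tilde h\|_\infty\le CJ^{-s}$. The last term of (6.4) is then $O_p(J^{-s})$. By Lemma 7.3, $|H_1-L_1/(1+L_1)|_2\le C\epsilon$. In view of (6.6), it suffices to show that for each $k\ge0$,
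$$E[\Psi\gamma_1d_{1k}L_1/(1+L_1)]=o(n^{-1/2}). \tag{6.7}$$

For $k\ge1$, apply Lemma 7.7 with $\phi=\gamma$, $\mathcal J=\{1,\dots,r\}\setminus\{k\}$, and
$$\Gamma(\lambda)=\Psi d_{1k}\,\frac{\ell_{1k}+\lambda}{1+\ell_{1k}+\lambda}.$$
In the notation of that lemma, Lemma 7.2 gives $|\|\Gamma\||_2\le C$. For $j\in\mathcal J$, Lemma 7.4 and (6.5) give $E\|\Gamma^\sigma-\Gamma\|\le Cn^{-1/2}$. Lemma 7.10 gives $\Delta_n\le C\bar\epsilon$. So the left side of (6.7) equals
$$E[\Psi\gamma_1d_{1k}\varphi(\ell_{1k})]+O(\bar\epsilon),\qquad\varphi(\ell)=E\Big[\frac{\ell+L^*}{1+\ell+L^*}\Big].$$
The nonrandom function $\varphi$ is Lipschitz, and $\varphi(\ell_{1k})\le C\kappa$. By Lemma 7.4, Lemma 7.6 applies to $\zeta_i=d_{ik}\varphi(\ell_{ik})$, which gives (6.7).

For $k=0$, use $\mathcal J=\{1,\dots,r\}$ and $\Gamma(\lambda)=\Psi d_{10}\lambda/(1+\lambda)$. The same argument leaves $\varphi(0)E[\Psi\gamma_1d_{10}]=O(\kappa n^{-1/2})$. ■

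**Proof of Theorem 5.2:** Since $E[u^2|q]$ is bounded, Lemma 7.2 gives $P_n[(\hat\delta-\delta)^2u^2]\xrightarrow{p}0$. For consistency of $\hat V$ it remains to show that $P_n[\hat\delta^2(\hat h-h)^2]\xrightarrow{p}0$.

Choose $\tilde h$ with $\|\tilde h\|_\infty\to0$. Then $\hat h-h$ is the fit of $v$, plus the fit of $\gamma+\tilde h$, minus $\tilde h$. Given the regressors, the fit of $v$ has mean square at most $CH_i\le C\kappa$ at $q_i$. The fit of $\gamma+\tilde h$ tends to zero in $L^2(P_n)$ by Lemma 7.1, and is bounded in every $L^\mu(P_n)$, $\mu<\infty$, by Lemma 7.2. It therefore tends to zero in each of these norms. Hölder's inequality and $P_n|\hat\delta|^\nu\le C$ give $\hat V\xrightarrow{p}V$.

Parts a) and b) now follow from Theorems 5.1 and 4.1. ■

**Proof of Theorem 5.3:** For an element of $\beta$, $\delta$ is a linear combination of the residuals from projecting $w$ on additive functions of $x$. For an average derivative, $\delta$ is the projection of $-\varphi'(x_k)/[f_k(x_k)\rho(q)]$ on $\mathcal H$. In both cases $\delta$ is bounded, by the remark after (6.1). Also $\sqrt nJ^{-\alpha}\to0$ because $\alpha>1/2$. Apply Theorems 5.1 and 5.2. ■

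## 7. Useful Lemmas

The arguments combine leave-one-out analysis (as in El Karoui et al., 2013), exchangeable pairs (as in Chatterjee, 2007), and Lindeberg replacement (as in Chatterjee, 2006). Two published bounds are used.

*Matrix Chernoff bound* (Tropp, 2012). If $\bar p$ is a random vector of dimension $M'$ with $E[\bar p\bar p']=I$ and $\|\bar p\|^2\le M$, then for $0<\eta<1$,
$$\Pr(\|P_n[\bar p\bar p']-I\|>\eta)\le2M'e^{-\eta^2n/(3M)}.$$

*Decay of inverses* (Demko, Moss, and Smith, 1984). If a symmetric matrix has bandwidth $m$ and eigenvalues in $[1/C,C]$, then the $(l,l')$ entry of its inverse is at most $C'\theta^{|l-l'|}$ in absolute value. Here $C'$ and $\theta\in(0,1)$ depend only on $C$ and $m$.

Lemmas 7.1–7.6 apply to both types of knots.

**Lemma 7.1:** *There are constants $\eta_n\to0$ and an event $\mathcal E$, symmetric in the regressors, whose complement has probability smaller than any power of $1/n$, such that on $\mathcal E$:*

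*i) every cell has length in $[1/(CJ),C/J]$ and contains at most $Cn/J$ observations;*

*ii) $|P_ng^2-Pg^2|\le\eta_nPg^2$ for all $g\in S$.*

*Also, $\sup_{g\in S}|P_n[\gamma g]|/\|g\|_2\xrightarrow{p}0$.*

Proof: Choose $M$ with $M/J\to\infty$ and $M\log n/n\to0$. Let $\bar S$ be the nonrandom subspace of $\mathcal H$ whose components $g_1,\dots,g_r$ are step functions on the grid of width $1/M$. By (6.1), $\|g\|_\infty^2\le CM\|g\|_2^2$ on $\bar S$. The Chernoff bound with $\eta=(M\log n/n)^{1/4}$ gives ii) for $\bar S$ on an event $\mathcal E$ of the required kind. On this event each grid interval contains of order $n/M$ observations, which gives i).

For $g\in S$, let $\bar g\in\bar S$ replace each $g_k$, $k\ge1$, by its averages over grid intervals. Let $o_k$ be the step function that equals the oscillation of $g_k$ on each grid interval. Then $|g-\bar g|\le\sum_ko_k\in\bar S$. On a cell, $\sup g_k^2\le CJ\int g_k^2$ and $\sup|g_k'|\le CJ\sup|g_k|$, and at most two grid intervals straddle its ends. Hence $\|o_k\|_2^2\le C(J/M)\|g\|_2^2$. So $g-\bar g$ is $o(\|g\|_2)$ in both $L^2(P)$ and $L^2(P_n)$, which gives ii).

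The last claim follows in the same way, because $\gamma$ is orthogonal to $\bar S$ and hence $E\sup_{g\in\bar S}(P_n[\gamma g])^2/\|g\|_2^2\le CM/n$. ■

**Lemma 7.2:** *On $\mathcal E$, $P_n|\hat\delta|^\nu\le C$. For each fixed $\mu<\infty$, the least squares fit $\hat\phi$ of any function with $|\phi|\le1$ satisfies $P_n|\hat\phi|^\mu\le C$. Also, for each $k\ge0$,*
$$E\|\hat\delta_k-\delta_k\|_2^2\to0,\qquad|\hat\delta_k(q_1)-\delta_k(q_1)|_2\to0,\qquad|d_{1k}-\delta_k(q_1)|_2\to0 .$$

Proof: Suppose that $g\in S$ has $\|P[wg]\|\le1$ and $|P[bg]|\le1/J$ for every B-spline $b$. Expanding $g$ in the basis gives $\|g\|_2^2\le C\|g\|_2$, so all components of $g$ are bounded in $L^2$. For a B-spline $b$ in coordinate $k$ and $j\ne k$, boundedness of the density gives $|P[bg_j]|\le C/J$. Therefore $|P[bg_k]|\le C/J$. The inverse of the banded matrix $JP[b_kb_k']$ has bounded absolute row sums, so $\|g\|_\infty\le C$.

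Define $\mathcal T:S\to S$ by $P[(\mathcal Tg)g^\circ]=P_n[gg^\circ]$ for all $g^\circ\in S$. The preceding bound shows that $\Pi$ and $\mathcal T$ are bounded in the supremum norm. The operator $(\mathcal T-I)\Pi$ has $L^2$ norm at most $\eta_n$. By Riesz–Thorin interpolation its $L^\mu$ norm tends to zero for each $\mu\in[2,\infty)$. So $\Pi$ and $\mathcal T^{-1}$ are bounded in $L^\mu$.

Now $\hat\delta=\mathcal T^{-1}\Pi\delta$, and $\mathcal T\hat\phi$ is uniformly bounded by the first paragraph. Also $P_n|g|^\mu\le CP|g|^\mu$ on $S$, by (6.1) and the inequality $\sup|g_k|^\mu\le CJ\int|g_k|^\mu$ on each cell. This proves the first two claims.

For the rest, fix $\delta^\circ\in\mathcal H$ with Lipschitz components, and take $g\in S$ uniformly within $C/J$ of it. Then
$$\|\hat\delta-g\|_2\le C\eta_n+\|\delta-\delta^\circ\|_2+C/J.$$
By (6.1) and Lemma 7.1, the same bound holds up to a constant for each component of $\hat\delta-g$, in both $L^2(P)$ and $L^2(P_n)$. Let $\delta^\circ\to\delta$, and use (6.3) for $d_{1k}$. ■

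The next result shows that different coordinates of an observation hardly interact once that observation is deleted.

**Lemma 7.3:** *If $(i,j)\ne(l,j')$, then $E[(p_{ij}'G^ip_{lj'})^2]\le C\epsilon^2$. The bound also holds conditionally on the ranks of one or two observations in any coordinate other than $j$.*

Proof: If $j=0$ or $j'=0$, the variable is at most $C\sqrt{\kappa/n}=C\epsilon$. Otherwise, let $z=p_{lj'}$ and let $U$ be the indicator of the conditioning event, so that $EU\ge n^{-2}$. For $i'\notin\{i,l\}$, the $j$-swap of $i$ and $i'$ fixes $U$, $z$, and $G^{ii'}$, and takes $p_{ij}$ to $p_{i'j}$. Use (6.2), then this swap, and then (6.2) again, to obtain
$$E[U(p_{ij}'G^iz)^2]\le CE\big[U\{(p_{i'j}'G^iz)^2+(p_{i'}'G^iz)^2\}\big].$$
The average over $i'$ of the expression in braces is at most $C\|G^iz\|^2/n\le C\kappa/n=C\epsilon^2$. ■

**Lemma 7.4:** *For a $j$-swap and $k\ne j$,*
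$$|\ell_{1k}^\sigma-\ell_{1k}|_2+|\ell_{2j}^\sigma-\ell_{1j}|_2\le C\kappa\epsilon,\qquad E|d_{1k}^\sigma-d_{1k}|+E|d_{2j}^\sigma-d_{1j}|\le C\epsilon,$$
$$\sum_i|\ell_{ik}^\sigma-\ell_{ik}|\le C\kappa,\qquad|T^\sigma-T|_2\le C/n .$$

Proof: Let $\tilde\ell_{ik}$ and $\tilde d_{ik}$ be defined with $G^{\{1,2,i\}}$ in place of $G^i$. The swap leaves these unchanged, except that those with indices $(1,j)$ and $(2,j)$ trade places. So it suffices to bound the effect of the extra deletions. By (6.2), for any $k$,
$$|\tilde\ell_{ik}-\ell_{ik}|\le C\sum_{l\in\{1,2\},\,l\ne i}(p_{ik}'G^ip_l)^2, \tag{7.1}$$
$$|\tilde d_{1k}-d_{1k}|\le C|p_{1k}'G^1p_2|\,(|\hat\delta(q_1)|+|\hat\delta(q_2)|).$$
The first two claims follow from Lemmas 7.2 and 7.3.

For the third, $|p_{ik}'G^ip_l|\le|p_{ik}'Gp_l|+C\kappa|p_i'Gp_l|$. The sum over $i$ of the square of this is at most $C\|Gp_l\|^2\le C\kappa$.

For the last, let $\hat\gamma$ be the fit of $\gamma$. The normal equations give
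$$\sum_i\gamma_i\hat\delta(q_i)-\sqrt n\,a'G^{12}\sum_{i\ge3}p_i\gamma_i=\sum_{l=1}^2\sqrt n\,a'G^{12}p_l\,[\gamma_l-\hat\gamma(q_l)].$$
The second term on the left is unchanged by the swap. The right side is bounded in mean square, by Lemma 7.2 and Hölder's inequality. Finally, the swap changes only two terms of $\sum_i\gamma_i\delta(q_i)$. ■

Call statistics $\zeta_1,\dots,\zeta_n$ *marks* if permuting the observations permutes them in the same way. Given $j$, let $q^t$ be $q$ with $x_j$ replaced by $t$, and put
$$\phi^*(t,q)=\phi(q^t)\rho(q^t)/\rho(q).$$
In the next three lemmas, statistics are functions of the regressors and possibly of auxiliary variables that are independent of the sample.

**Lemma 7.5:** *Let $\phi$ be bounded, let the $\zeta_i$ be marks with values in a Hilbert space, and let $Z$ be unchanged by permutations of observations $2,\dots,n$. Then for a $j$-swap,*
$$\big|E[\phi(q_1)\langle Z,\zeta_1\rangle]-E[\phi^*(x_{2j},q_1)\langle Z,\zeta_2\rangle]\big|\le\frac{C}{\sqrt n}|\langle Z,\zeta_1\rangle|_2+CE|\langle Z,\zeta_2\rangle^\sigma-\langle Z,\zeta_1\rangle| .$$

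Proof: Let $U_i=\rho(q_i^t)/\rho(q_i)$ at $t=x_{1j}$. The swap preserves the product of copies of $P^\otimes$. Using it as a change of variables,
$$E[\phi^*(x_{2j},q_1)\langle Z,\zeta_2\rangle]=E[\phi(q_1)\langle Z,\zeta_2\rangle^\sigma U_2].$$
Replace $\langle Z,\zeta_2\rangle^\sigma$ by $\langle Z,\zeta_1\rangle$, at the cost of the last term in the bound. By symmetry, $U_2$ can then be replaced by the average of $U_2,\dots,U_n$. Given $q_1$, these are bounded and i.i.d. with mean one, so their average is within $Cn^{-1/2}$ of one in mean square. ■

**Lemma 7.6:** *Let $\Psi$ be as in Section 6. If real marks satisfy $|\zeta_1|_2\to0$, and $E|\zeta_2^\sigma-\zeta_1|=o(n^{-1/2})$ for the $j$-swap for some $j\ge1$, then $E[\Psi\gamma_1\zeta_1]=o(n^{-1/2})$.*

Proof: Apply Lemma 7.5 with $Z=\Psi$ and $\phi=\gamma$. Its right side is $o(n^{-1/2})$ by (6.5). Since $\Psi$ is symmetric in all the observations,
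$$E[\Psi\zeta_2\gamma^*(x_{2j},q_1)]=E\Big[\Psi\zeta_2\,\frac1{n-1}\sum_{i\ne2}\gamma^*(x_{2j},q_i)\Big].$$
Given $q_2$, the summands are bounded and i.i.d. with mean $E[\gamma|x_j=x_{2j}]=0$. The Cauchy–Schwarz inequality bounds the expectation by $Cn^{-1/2}|\zeta_1|_2$. ■

The remaining lemmas are for quantile knots. They use a measure of how much the distribution of $\ell_{ik}$ varies with the position of $x_{ik}$.

Let $\iota=(\alpha-\frac12)/2$. For $c=1,\dots,J$, let $\psi_c$ be the sequence with entries $|I|^\iota\,1(c/J\in I)$, indexed by the dyadic intervals $I\subset(0,1]$ that are open on the left. Then $\|\psi_c\|\le C$, and the entry for $I=(0,1]$ is one. Two further properties are needed.

(P1) If $|g_c|\le C$ and $|g_c-g_{c'}|\le C(|c-c'|/J)^\alpha$, then $g_c=\langle\vartheta,\psi_c\rangle$ for some $\vartheta$ with $\|\vartheta\|\le C$.

To see this, interpolate $g$ linearly and telescope its dyadic averages. The coefficient of $1(c/J\in I)$ is $O(|I|^\alpha)$, and $\sum_I|I|^{2\alpha-2\iota}<\infty$.

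(P2) If vectors $Y_c$ have all sums over consecutive $c$ bounded in norm by $M$, then $\|\sum_cY_c\otimes\psi_c\|\le CMJ^{1/2-\iota}$.

This holds because the squared norm is at most $M^2\sum_l2^{-2\iota l}\min(2^l,J)$.

Let $\Xi(\lambda)=((8\lambda)^l)_{l\ge1}$. For $|\lambda|\le1/16$ this sequence has norm at most $C|\lambda|$, and its first two derivatives are bounded in norm. With $c_k(i)$ denoting the cell that contains $x_{ik}$, define
$$\Phi_k=\frac1n\sum_i\{\Xi(\ell_{ik})-E\Xi(\ell_{1k})\}\otimes\psi_{c_k(i)},\qquad\Delta_n=\max_{k\ge1}|\Phi_k|_2 .$$

**Lemma 7.7:** *Let $\mathcal J\subset\{1,\dots,r\}$, $L=\sum_{j\in\mathcal J}\ell_{1j}$, and $L^*=\sum_{j\in\mathcal J}\ell_j^*$. Here $\ell_j^*$ is distributed as $\ell_{1j}$, and the $\ell_j^*$ are independent of each other and of everything else. Let $\Gamma$ be a random function that is analytic on the disc $|\lambda|\le1/2$, real for real $\lambda$, zero off $\mathcal E$, and unchanged by permutations of observations $2,\dots,n$. Let $\|\Gamma\|$ be its supremum on the disc. If $\phi$ is bounded and Hölder in $x$ with exponent $\alpha$, then*
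$$\big|E[\phi(q_1)\{\Gamma(L)-\Gamma(L^*)\}]\big|\le C\,|\|\Gamma\||_2(\Delta_n+\epsilon)+C\kappa\max_{j\in\mathcal J}E\|\Gamma^\sigma-\Gamma\|,$$
*where $\sigma$ is the $j$-swap.*

Proof: Replace $\ell_{1j}$ by $\ell_j^*$ for one $j$ at a time. At step $j$, let $L^\circ$ be the sum of the other terms, so that $L^\circ\le C\kappa$. By Cauchy's estimates on the disc of radius $1/4$,
$$\Gamma(L^\circ+\lambda)=\Gamma(L^\circ)+\langle Z,\Xi(\lambda)\rangle,\qquad\|Z\|\le C\|\Gamma\|,$$
$$\|Z^\sigma-Z\|\le C\|\Gamma^\sigma-\Gamma\|+C\|\Gamma\|\sum_{k\ne j}|\ell_{1k}^\sigma-\ell_{1k}| .$$
The change at this step is $E[\phi(q_1)\langle Z,\zeta_1\rangle]$, where $\zeta_i=\Xi(\ell_{ij})-E\Xi(\ell_{1j})$ and $\|\zeta_i\|\le C\kappa$. By Lemmas 7.4 and 7.5 and symmetry, it differs from
$$E\Big\langle Z,\ \frac1{n-1}\sum_{i\ge2}\phi^*(x_{ij},q_1)\zeta_i\Big\rangle$$
by at most $C\epsilon|\|\Gamma\||_2+C\kappa E\|\Gamma^\sigma-\Gamma\|$.

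In this average, include the term $i=1$ and replace each $x_{ij}$ by the right endpoint of its cell. This changes the average by at most $C\kappa J^{-\alpha}\le C\epsilon$. By Lemma 7.1 i), $\phi^*(\tau_{jc},q_1)$ satisfies the hypothesis of (P1) as a function of $c$. So the resulting average has norm at most $C\|\Phi_j\|$. ■

It remains to bound $\Delta_n$. Fix $k\ge1$, and let $t(i)$ be the rank of $x_{ik}$. Let $z_t$ be the $k$th block of $p_i$ for the observation of rank $t$, and let $c(t)$ be its cell, which is nonrandom. For weights $\omega\in[\frac12,1]^n$ define
$$\lambda_t(\omega)=z_t'\Big(\sum_{l\ne t}\omega_lz_lz_l'\Big)^{-1}z_t,\qquad\Lambda(\omega)=\frac1n\sum_t\Xi(\lambda_t(\omega))\otimes\psi_{c(t)} .$$
These functions depend on the sample only through the order statistics of coordinate $k$.

The matrix being inverted is banded, with eigenvalues in $[1/C,C]$. Let $g_{tt'}$ denote the bilinear form of its inverse at $z_t$ and $z_{t'}$. By the decay bound,
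$$|g_{tt'}|\le CW_{tt'},\qquad W_{tt'}=\kappa\theta^{|c(t)-c(t')|}. \tag{7.2}$$
Note that $\sum_{t'}W_{tt'}\le C$ and $W_{lt}W_{lt'}\le\kappa W_{tt'}$. By the rank-one update formula, (7.2) continues to hold if one weight is complex with $|\omega_t-1|\le1$.

For $t,t'\ne l$ the derivatives of $\lambda_l$ are $\partial_t\lambda_l=-g_{lt}^2$ and $\partial_t\partial_{t'}\lambda_l=2g_{lt}g_{tt'}g_{t'l}$. Summing over $l$ gives
$$n\|\partial_t\Lambda\|\le C\kappa,\qquad n\|\partial_t\partial_{t'}\Lambda\|\le C\kappa W_{tt'} . \tag{7.3}$$

The other coordinates affect $\ell_{ik}$ essentially only through the weights
$$\hat\omega_{t(i)}=(1+L_i-\ell_{ik})^{-1}.$$

**Lemma 7.8:** $|\ell_{1k}-\lambda_{t(1)}(\hat\omega)|_2\le C\epsilon$.

Proof: Write $\hat\omega^i=\hat\omega_{t(i)}$ and $\bar p_i=p_i-\hat\omega^ip_{ik}$. Let $\tilde z$ be the vector in block $k$ that solves $\sum_{i\ne1}\hat\omega^ip_{ik}p_{ik}'\tilde z=p_{1k}$. Then
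$$\lambda_{t(1)}(\hat\omega)-\ell_{1k}=\tilde z'RG^1p_{1k}+\sum_{i\ne1}(\tilde z'p_{ik})\,\bar p_i'G^1p_{1k}. \tag{7.4}$$
The entries of $\tilde z$ have absolute sum at most $C\sqrt\kappa$, and those of $e_k$ are at most $CJ^{-1/2}$. So the first term is at most $C\kappa J^{-1/2}=C\epsilon$.

Fix $i\ne1$. Write $\equiv$ for equality up to a term with mean square at most $C\epsilon^2$ given $t(1)$ and $t(i)$. For $z=p_{1j}$ with any $j$, Lemma 7.3 gives
$$\bar p_i'G^iz\equiv(1-\hat\omega^i)p_{ik}'G^iz,\qquad p_i'G^iz\equiv p_{ik}'G^iz,\qquad p_i'G^ip_i\equiv L_i,$$
$$\bar p_i'G^ip_i\equiv L_i-\hat\omega^i\ell_{ik}=(1-\hat\omega^i)(1+L_i).$$
Consequently
$$\bar p_i'Gz=\bar p_i'G^iz-\frac{(\bar p_i'G^ip_i)(p_i'G^iz)}{1+p_i'G^ip_i}\equiv0 .$$
By (6.2), $\bar p_i'G^1p_{1k}\equiv0$ also. Since $|\tilde z'p_{ik}|\le CW_{t(1)t(i)}$ and these bounds have a bounded sum, the Cauchy–Schwarz inequality applied to (7.4) gives the result. ■

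The next lemma is where the equality of the cell counts is used.

**Lemma 7.9:** *Let $\omega_1^*,\dots,\omega_n^*$ be i.i.d. in $[\frac12,1]$ and independent of the sample. There is a nonrandom sequence $\bar\Xi$ such that*
$$\Big|\Lambda(\omega^*)-\frac1n\sum_t\bar\Xi\otimes\psi_{c(t)}\Big|_2\le C\bar\epsilon.$$

Proof: Let $D$ be a large multiple of $\log J$, rounded up. The $O(D)$ cells within $D+1$ cells of an endpoint contribute $O(D/n)$, and can be ignored. For $t$ in any other cell $c$, modify $\lambda_t(\omega^*)$ in three steps.

First, keep only the B-splines that are supported in cells $c-D,\dots,c+D$. The quantity $\lambda_t$ is the maximum of a quadratic $2z_t'\pi-\pi'\tilde Q\pi$, where $\tilde Q$ is the matrix in its definition. The entries of the maximizer decay geometrically away from cell $c$. So the restriction changes $\lambda_t$ by at most $C\kappa\theta^D\le C\epsilon$.

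Second, transform all knots and observations by the distribution function $F_k$ of $x_k$. B-splines are invariant to affine maps, and on any $m+1$ adjacent cells $F_k$ is within $CJ^{-1-\alpha}$ of an affine map with slope bounded away from zero. The recursion that defines B-splines divides only by knot differences, which are of exact order $1/J$. So their values change by $O(J^{-\alpha})$, and $\lambda_t$ changes by $O(\kappa J^{-\alpha})=O(\epsilon)$.

Third, set the result to zero if the matrix being inverted has an eigenvalue below a suitably small constant. This has no effect on $\mathcal E$.

Call the result $\lambda_t^\circ$, defined both on and off $\mathcal E$. Put $Y_c=\sum_{t:c(t)=c}\Xi(\lambda_t^\circ)$, so that $\|Y_c\|\le C$.

Spacings of uniform order statistics are proportional to i.i.d. exponential variables. By affine invariance, $Y_c$ depends only on the exponentials and weights belonging to cells $c-D,\dots,c+D$. Hence $Y_c$ and $Y_{c'}$ are independent for $|c-c'|>2D$, and
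$$\Big|\sum_c(Y_c-EY_c)\otimes\psi_c\Big|_2\le C\sqrt{JD}.$$

Moreover, $EY_c$ depends only on the numbers of observations in those cells. If $J$ divides $n$, it is constant in $c$. In general the following telescoping argument, which goes back to Hecke (1922), applies. Let $U_c$ be the fractional part of $cn/J$. The counts are determined by the numbers $\lfloor U_c+jn/J\rfloor$ for $|j|\le D+1$. Each of these is a step function of $U_c$ with at most one jump, and
$$\lfloor U_c+jn/J\rfloor-jn/J=U_c-U_{c+j}.$$
It follows that
$$EY_c=\bar Y+\sum_{|j|\le D+1}\bar Y_j\,(U_c-U_{c+j}),$$
where $\bar Y$ and the $\bar Y_j$ are bounded and do not depend on $c$. So sums of $EY_c-\bar Y$ over consecutive $c$ are $O(D^2)$.

Take $\bar\Xi=\kappa\bar Y$. If $n_c$ is the count of cell $c$, sums of $n_c\bar\Xi-\bar Y$ over consecutive $c$ are bounded. By (P2),
$$\Big\|\sum_c(EY_c-n_c\bar\Xi)\otimes\psi_c\Big\|\le CD^2J^{1/2-\iota}\le C\sqrt J .$$
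Dividing by $n$ gives the result. ■

**Lemma 7.10:** $\Delta_n\le C\bar\epsilon$.

Proof: Fix $k$, and let $\mathcal J=\{1,\dots,r\}\setminus\{k\}$. Let the $\omega_t^*$ be independent copies of $(1+L^*)^{-1}$, with $L^*$ as in Lemma 7.7. With $\bar\Xi$ from Lemma 7.9, put
$$\Phi=\frac1n\sum_i\{\Xi(\ell_{ik})-\bar\Xi\}\otimes\psi_{c_k(i)} .$$
The entry of $E\Phi$ for $I=(0,1]$ is $E\Xi(\ell_{1k})-\bar\Xi$, so $|\Phi_k|_2\le C|\Phi|_2$. By Lemmas 7.8 and 7.9,
$$|\Phi|_2^2\le C\bar\epsilon|\Phi|_2+\big|E\langle\Phi,\Lambda(\hat\omega)-\Lambda(\omega^*)\rangle\big| . \tag{7.5}$$

Replace $\omega^*$ by $\hat\omega$ one rank at a time. By symmetry, the last expectation equals $E[\Gamma(L)-\Gamma(L^*)]$, where for $t=t(1)$,
$$\Gamma(\lambda)=n\Big\langle\Phi,\ \Lambda\big(\hat\omega_{<t},\tfrac1{1+\lambda},\omega^*_{>t}\big)-\Lambda\big(\hat\omega_{<t},1,\omega^*_{>t}\big)\Big\rangle .$$
By (7.3), $\|\Gamma\|\le C\kappa\|\Phi\|$.

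Consider a $j$-swap with $j\in\mathcal J$. It changes neither the ranks $t(i)$ nor the function $\Lambda$. By Lemma 7.4, $\|\Phi^\sigma-\Phi\|\le C\kappa/n=C\epsilon^2$. So (7.3) gives
$$\|\Gamma^\sigma-\Gamma\|\le C\kappa\epsilon^2+C\kappa\|\Phi\|\sum_{i\ge2}W_{t(1)t(i)}\,|\hat\omega^\sigma_{t(i)}-\hat\omega_{t(i)}| .$$

The pair $(t(1),t(2))$ is uniformly distributed, so the term $i=2$ of the sum has $|\cdot|_2$ norm at most $C\kappa J^{-1/2}=C\epsilon$. For $i\ge3$, the weight $\hat\omega_{t(i)}$ involves only the $\ell_{ij'}$ with $j'\ne k$, and their versions $\tilde\ell_{ij'}$ are unchanged by the swap. By (7.1) and Lemma 7.3, $\hat\omega^\sigma_{t(i)}-\hat\omega_{t(i)}$ has mean square at most $C\epsilon^2$ given $t(1)$ and $t(i)$. Hence the whole sum has $|\cdot|_2$ norm at most $C\epsilon$, and
$$E\|\Gamma^\sigma-\Gamma\|\le C\epsilon^2+C\epsilon|\Phi|_2 .$$

Lemma 7.7 with $\phi=1$, together with (7.5), now gives
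$$|\Phi|_2^2\le C(\kappa\Delta_n+\bar\epsilon)|\Phi|_2+C\epsilon^2 .$$
Thus $|\Phi_k|_2\le C(\kappa\Delta_n+\bar\epsilon)$ for every $k$, so that $\Delta_n\le C\kappa\Delta_n+C\bar\epsilon$. The conclusion follows because $\Delta_n$ is finite and $\kappa\to0$. ■

## References

Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. *Journal of Econometrics*. 186 345–366.

Cattaneo, M.D., Crump, R.K., Farrell, M.H., and Feng, Y. (2024). On binscatter. *American Economic Review*. 114 1488–1514.

Cattaneo, M.D., Jansson, M., and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies*. 86 1095–1122.

Cattaneo, M.D., Jansson, M., and Newey, W.K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory*. 34 277–301.

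Chang, W. and Kuchibhotla, A.K. (2024). Assumption-lean honest inference for $Z$-functionals. arXiv:2407.12278.

Chang, W., Kuchibhotla, A.K., and Rinaldo, A. (2023). Inference for projection parameters in linear regression: Beyond $d=o(n^{1/2})$. arXiv:2307.00795.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability*. 34 2061–2076.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields*. 138 305–321.

Chen, X. and Christensen, T.M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics*. 188 447–465.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. New York: Springer.

Demko, S., Moss, W.F., and Smith, P.W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*. 43 491–499.

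Donald, S.G. and Newey, W.K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis*. 50 30–40.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*. 110 14557–14562.

Hecke, E. (1922). Über analytische Funktionen und die Verteilung von Zahlen mod. eins. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*. 1 54–76.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M.J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Annals of Statistics*. 21 255–285.

Mukherjee, R., Newey, W.K., and Robins, J.M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

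Newey, W.K. (1991). Consistency and asymptotic normality of nonparametric projection estimators. Working Paper 584. MIT Department of Economics.

Newey, W.K. and Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Stone, C.J. (1985). Additive regression and other nonparametric models. *Annals of Statistics*. 13 689–705.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*. 12 389–434.

White, H. (1980). Using least squares to approximate unknown regression functions. *International Economic Review*. 21 149–170.
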